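# Limits of Fault Tolerance of a Nussbaum-Gain Formation Tracking Controller, with an Application to Task-Space Tracking of Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which time-varying losses of actuator effectiveness are tolerated by the formation tracking controller of Feng and Hu, whose Nussbaum argument is not monotone. The answer depends on the growth exponent $p$ of the regressor and changes at $p=3$. For $1\le p\le3$, tracking is asymptotic under every fault that is bounded away from zero and Hölder continuous with exponent $\alpha>(p-1)/(p+1)$. This assumes a constant input coefficient, a bounded leader, a finite-time leader estimator, and a gain condition that is automatic up to order three. The exponent is sharp: below it, an arbitrarily small fault can cause finite escape. For $p>3$, no amount of smoothness suffices. For a first-order agent with a suitable leader, disturbance and initial controller state, an arbitrarily small, smooth and slow fault makes the tracking error unbounded. Finally, $\alpha>1/3$ suffices for task-space tracking by revolute manipulators whose estimated Jacobian stays uniformly nonsingular.

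## I. Introduction

When an actuator loses effectiveness, the control coefficient of an agent varies with time. If its sign is also unknown, the usual tool is a Nussbaum gain $N(\kappa)$ [2]. Feng and Hu [1] combine such a gain with a distributed leader estimator and certainty-equivalence adaptation. They assert asymptotic formation tracking for every effectiveness factor $0<\phi(t)\le1$, with no condition on its variation or on the growth of the regressor.

The stability analysis of these designs rests on the integral $\int\phi(t)N(\kappa)\dot\kappa\,dt$. For constant $\phi$, it depends only on the end values of $\kappa$, as in Ye and Jiang [3]. Time-varying coefficients were considered, for example, in [4]. Chen [5] showed that the Nussbaum property alone is then insufficient and introduced stronger classes of functions. His boundedness lemma, as restated in [6, Lemma 1], requires $\dot\kappa\ge0$, and the designs in [6], [7] are built to keep $\kappa$ monotone or positive. In [1], however, $\kappa$ contains the squared parameter estimate and can oscillate. A fault that varies in step with this oscillation supplies energy to the loop. We know of no earlier result that determines when this destroys stability.

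This paper answers that question for a regressor with $|f(x)|\le C(1+|x|^p)$. The contributions are as follows.

**(a)** For $1\le p\le3$, the critical Hölder exponent of the fault is $(p-1)/(p+1)$. It equals $1/3$ for quadratic regressors and $1/2$ for cubic ones.

- Above it, the unmodified controller achieves asymptotic tracking under Assumptions 1–3 below (Theorem 1). Monotonicity of $\kappa$ is not needed.
- Below it, for agents of any order and any gains, some regressor and some arbitrarily small fault produce finite escape (Theorem 2).

**(b)** For $p>3$, a second mechanism appears, which works with arbitrarily slow $C^\infty$ faults. It makes the error of a first-order agent unbounded (Theorem 3). Both counterexamples satisfy Assumptions 1–4 of [1], so Theorem 2 of [1] needs additional hypotheses.

**(c)** For the manipulator controller of [1], exponents above $1/3$ suffice as long as the estimated Jacobian is uniformly nonsingular (Theorem 4).

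Driving a nonlinear oscillator to infinity by well-timed changes of a coefficient goes back to Littlewood [8] and Coffman and Ullrich [9]. Sharp regularity thresholds for polynomial oscillators are studied in [10]. The adaptive loop differs in that every swing consumes part of a limited budget, and this budget determines both thresholds. Our positive result borrows the smoothing argument of Constantin, E and Titi [11].

Section II states the problem and two lemmas. Section III proves the main results, Section IV treats manipulators, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Notation

The symbol $|\cdot|$ denotes a Euclidean norm or the length of an interval. Positive constants $c,C$ may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. For $0<\alpha\le1$, set
$$[\phi]_\alpha=\sup_{t\ne t'}|\phi(t)-\phi(t')|/|t-t'|^\alpha .$$

### B. Agents and Controller

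The estimator of [1] decouples the followers, so we omit the agent index. Each follower obeys
$$\dot x_k=x_{k+1}\ \ (k<m),\qquad \dot x_m=f^T(x)\theta+g\,[\phi(t)u+\psi(t)]+d(x,t),\tag{1}$$
with $x_k\in\mathbb R^n$. The regressor $f$ is known and locally Lipschitz. The vector $\theta$ and the scalar $g\ne0$ are unknown constants. The float fault $\psi$ and the disturbance $d$ are continuous and bounded.

The follower has an estimate $\hat x$ of the leader's state $x_0$ and a formation offset $\Delta$. Put $z_1=x_1-\hat x_1-\Delta$ and $z_k=x_k-\hat x_k$ for $k\ge2$. For gains $k_l>0$, define
$$P_{-1}=0,\qquad P_0=1,\qquad P_l(\lambda)=(\lambda+k_l)P_{l-1}(\lambda)+P_{l-2}(\lambda).$$
Induction gives $\operatorname{Re}(P_l/P_{l-1})\ge k_l$ for $\operatorname{Re}\lambda\ge0$, so each $P_l$ is Hurwitz. For $P=\sum_{l<m}c_l\lambda^l$, write $P[z]=\sum_{l<m}c_lz_{l+1}$. Set
$$s=P_{m-1}[z],\qquad v_0=(P_m-\lambda^m)[z],\qquad \Sigma=\operatorname{diag}\Big\{s_j\big/\sqrt{s_j^2+\delta_j^2(t)}\Big\},$$
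where each $\delta_j$ is positive, continuous and integrable. The controller is
$$\begin{aligned}
&u=N(\kappa)v,\qquad v=v_0+f^T\hat\theta+\Sigma\hat\varepsilon,\qquad N(\kappa)=e^{\kappa^2}\cos(\pi\kappa/2)+1,\\
&\dot\kappa=k_\kappa s^Tv,\qquad \dot{\hat\theta}=\Gamma_\theta fs,\qquad \dot{\hat\varepsilon}=\Gamma_\varepsilon\Sigma s,
\end{aligned}\tag{2}$$
with $k_\kappa>0$ and symmetric positive definite $\Gamma_\theta,\Gamma_\varepsilon$. When the estimates are exact, $s$ and $v$ are the backstepping signals $\tilde z_{i,m}$ and $\bar u_i$ of [1]. For $m=1$, we have $s=z_1$ and $v_0=k_1s$.

Two facts are used throughout. First, (2) implies
$$\dot\kappa/k_\kappa=s^Tv_0+\tfrac12\tfrac{d}{dt}\big(\hat\theta^T\Gamma_\theta^{-1}\hat\theta+\hat\varepsilon^T\Gamma_\varepsilon^{-1}\hat\varepsilon\big).\tag{3}$$
Second, $|y|-y^2/\sqrt{y^2+\delta^2}\le\delta$ for real $y$ and $\delta>0$.

### C. Problem Formulation

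**Problem 1.** Given the growth of $f$, determine how regular $\phi$ must be for (1)–(2) to have bounded solutions with $x_1-x_{0,1}\to\Delta$ and $x_k-x_{0,k}\to0$ for $k\ge2$.

**Assumption 1.** The leader satisfies $\dot x_{0,k}=x_{0,k+1}$ for $k<m$, and $x_0$ and $\dot x_{0,m}$ are bounded. The estimate $\hat x$ is locally Lipschitz and equals $x_0$ after a finite time.

**Assumption 2.** $0<\inf\phi\le\sup\phi\le1$.

**Assumption 3.** The real part of $(P_m-\lambda^m)/P_{m-1}$ has a positive lower bound on the imaginary axis.

**Remark 1.** Finite-time estimation over a directed graph with a spanning tree is the subject of [1, Theorem 1]. The graph has no other role here.

Assumption 3 always holds for $m\le3$. At $\lambda=iy$, the real part in question is at least $k_m-\operatorname{Re}(\lambda^m/P_{m-1})$. For $m=1,2,3$, the quantity $-\operatorname{Re}(\lambda^m/P_{m-1})$ equals $0$, $k_1y^2/|P_1|^2$ and $(k_1+k_2)y^4/|P_2|^2$, respectively. For any $m$ it is bounded and independent of $k_m$, so a large $k_m$ suffices.

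Define the potential, its running maximum and its first hitting point by
$$U(\kappa)=-\frac g{k_\kappa}\int_0^\kappa N,\qquad U^*(\kappa)=\max_{[0,\kappa]}U,\qquad \ell(E)=\min\{\kappa\ge0:U(\kappa)=E\}.$$
For an interval $W=[A,B]$, let $\omega(W)=\ell(B)-\ell(A)$.

**Lemma 1.** The following statements hold for large $j$, $E$ and $A$.

(i) There are points $\kappa_j=\kappa_0+4j$, heights $B_j=U(\kappa_j)$ and numbers $D_j$ such that $|U|\le D_j$ on $[-\kappa_{j-1},\kappa_{j-1}]$ and $U\ge-D_j$ on $[\kappa_{j-1},\kappa_j]$. Moreover,
$$B_j\ge e^jD_j,\qquad \log B_j\sim\kappa_j^2,\qquad \max_{|\kappa|\le\kappa_j}|U'|\le B_j^{1+o(1)}.$$

(ii) We have $\ell(E)^2\sim\log E$, $\ell(2E)-\ell(E)\le12$, and $|U'|\le E^{1+o(1)}$ on $[0,\ell(2E)]$.

(iii) There is $c_0>0$ such that every interval $W\subset[A,2A]$ contains an interval $[E-G,E+G]$ with $G=c_0|W|$ and
$$U'\ge G/\omega(W)\quad\text{on}\quad Z=[\ell(E-G),\ell(E+G)].$$
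We call $E$, $G$ and $Z$ the *level*, *margin* and *zone* of $W$.

*Proof.* Let the $\kappa_j$ be the odd integers for which $-g\cos(\pi\kappa/2)>0$ on $(\kappa_j-2,\kappa_j)$. Take $D_j=C\kappa_je^{(\kappa_j-2)^2}$. Integration over $[\kappa_j-1,\kappa_j-\frac12]$ gives $B_j\ge ce^{(\kappa_j-1)^2}-D_j$, and (i) follows. If $B_{j-1}<E\le B_j$, then $\kappa_{j-2}<\ell(E)<\ell(2E)\le\kappa_{j+1}$. This gives (ii).

The zeros of $N'$ solve $\cot(\pi\kappa/2)-\pi/(4\kappa)=0$. For $\kappa\ge1$, the left side is strictly decreasing between its poles. By Rolle's theorem, $U'U''$ therefore has a bounded number of zeros in $[\ell(A),\ell(2A)]$.

Hence $W$ contains a closed interval of length $6c_0|W|$ that avoids the values of $U$ at these zeros. On its image under $\ell$, the derivative $U'$ is positive and monotone. Split the interval into thirds. By the mean value theorem, $U'\ge G/\omega(W)$ at some point over each outer third, and hence everywhere over the middle third. ∎

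The next lemma replaces the monotonicity of $\kappa$ by regularity of $\phi$.

**Lemma 2.** Let $p\ge1$ and $(p-1)/(p+1)<\alpha\le1$. Let $\phi$ satisfy Assumption 2 and $[\phi]_\alpha<\infty$. Let $V$ and $\kappa$ be locally absolutely continuous on $[0,T)$, with $V\asymp|s|^2$ and $\kappa$ bounded below. With $\bar\kappa(t)=2+\max_{[0,t]}|\kappa|$, suppose that
$$\int_0^t(|s|+|s|^2)\le C\bar\kappa,\tag{4a}$$
$$|\dot\kappa|\le\bar\kappa^C(|s|+|s|^{p+1}),\tag{4b}$$
$$|\dot V+\phi U'(\kappa)\dot\kappa|\le\bar\kappa^C(|s|+|s|^2)+C|s|^4.\tag{4c}$$
Then $V$ and $\kappa$ are bounded.

*Proof.* Suppose not. For large $j$, let $T_j$ be the first time at which $V=B_j$ or $\kappa=\kappa_j$. On $[0,T_j]$, we have $\bar\kappa\le Cj=B_j^{o(1)}$ and $|s|^2\le CB_j$.

Put $a=1/\phi$, $h=B_j^{-(p+1)/2}$ and $a_h(t)=h^{-1}\int_t^{t+h}a$. Then $|a_h-a|\le Ch^\alpha$ and $|\dot a_h|\le Ch^{\alpha-1}$. The function $H=a_hV+U(\kappa)+D_j$ satisfies $H\ge cV$ on $[0,T_j]$. By (4c),
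$$\dot H\le C|s|^2H+\rho,\qquad \rho=Ch^{\alpha-1}|s|^2+Ch^\alpha|U'\dot\kappa|+C\bar\kappa^C(|s|+|s|^2).$$
From (4a), (4b) and Lemma 1(i),
$$\int_0^{T_j}\rho\le B_j^{o(1)}\big(h^{\alpha-1}+h^\alpha B_j^{(p+1)/2}+1\big)=B_j^{(1-\alpha)(p+1)/2+o(1)}.$$
Since $(1-\alpha)(p+1)/2<1$, this is at most $e^{-j}B_j$ for large $j$.

Also $H(T_{j-1})\le CD_j\le Ce^{-j}B_j$, while $H(T_j)\ge cB_j$. Gronwall's inequality gives $\int_{T_{j-1}}^{T_j}|s|^2\ge cj-C$. Summing, $\int_0^{T_j}|s|^2\ge cj^2$ for large $j$. This contradicts (4a). ∎

## III. Main Result

We first prove the tolerance result and then show that neither of its two restrictions can be removed.

### A. Tolerated Faults up to Cubic Growth

**Theorem 1.** Let Assumptions 1–3 hold, and let $|f(x)|\le C(1+|x|^p)$ with $1\le p\le3$. Suppose that $[\phi]_\alpha<\infty$ for some $\alpha\in\big(\frac{p-1}{p+1},1\big]$. Then every maximal solution of (1)–(2) is global, all signals are bounded, and
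$$x_1-x_{0,1}\to\Delta,\qquad x_k-x_{0,k}\to0\quad(2\le k\le m).$$

*Proof.* **Step (i): a priori bounds.** Let $\zeta=(z_1,\dots,z_{m-1})$. It is the state of a stable linear system driven by $s$ and by estimator residuals. These residuals are bounded and vanish after a finite time. Thus $|\zeta(t)|^2\le C(1+\int_0^t|s|^2)$.

Up to a fixed square-integrable term, $v_0$ is the response to $s$ of the transfer function in Assumption 3. Parseval's identity gives $\int_0^ts^Tv_0\ge c\int_0^t|s|^2-C$. By (3), $\kappa$ is bounded below and
$$|\hat\theta|^2+|\hat\varepsilon|^2+|\zeta|^2+\int_0^t|s|^2\le C\bar\kappa.\tag{5}$$
The entries of $\Gamma_\varepsilon^{-1}\dot{\hat\varepsilon}$ sum to at least $|s|-\sum_j\delta_j$. Hence $\int_0^t|s|\le C(1+|\hat\varepsilon|)$, which proves (4a).

**Step (ii): boundedness.** Since $|x|\le C(1+|\zeta|+|s|)$, (5) gives $|f|\le\bar\kappa^C+C|s|^p$. This yields (4b). Moreover,
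$$\dot s=g\phi N(\kappa)v+f^T\theta+O(1+|\zeta|+|s|).$$
Because $|s|^{p+1}\le|s|^2+|s|^4$, inequality (4c) holds with $V=|s|^2/2$. Lemma 2 and (5) now bound every signal, so the solution is global.

**Step (iii): convergence.** We have $s\in L^2$ and $\dot s\in L^\infty$. Barbalat's lemma [12] gives $s\to0$. Then $\zeta\to0$, and so $z\to0$. ∎

**Remark 2.** The initial state is arbitrary. By restarting the argument, Theorem 1 also covers faults with finitely many jumps and Hölder continuous pieces.

### B. Finite Escape Below the Critical Exponent

**Theorem 2.** Let $1<p\le3$, $0<\alpha<(p-1)/(p+1)$ and $\epsilon>0$. Take $n=1$, any order $m$, any scalar $\theta$, any $g\ne0$ and any positive gains. Let $x_0=\hat x=0$ and $\Delta=\psi=d=0$, and start (2) from $\kappa=\hat\theta=\hat\varepsilon=0$. There are a smooth $f$ with $|f(x)|\le C(1+|x|^p)$, an initial state $x(0)$ and a fault with
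$$1-\epsilon\le\phi\le1,\qquad[\phi]_\alpha\le\epsilon,$$
such that $x$ is unbounded on a finite time interval.

*Proof.* Decreasing $p$ slightly if necessary, assume $p<3$. Put $\gamma=(p-1)/2$. Choose $\beta>(p+1)/2$ and $\nu$ with $\alpha\beta<\nu<\gamma$. Take $f(x)=F(s)=(1+s^2)^{p/2}$ and $\zeta(0)=0$. We construct $a=1/\phi\in[1,2]$.

**Step (i): reduced dynamics.** Let $Q(t)=\int_0^t(1+s^2)$. We work under the hypothesis $Q\le1$, which Step (iii) improves to a strict inequality. Then $\zeta$, $\hat\varepsilon$ and $\int sv_0$ are bounded by constants independent of $s(0)$. Therefore
$$v=\hat\theta F+O(F),\quad \dot s=-\phi U'v+O(F),\quad \dot{\hat\theta}=\Gamma_\theta sF,\quad \kappa=\frac{k_\kappa\hat\theta^2}{2\Gamma_\theta}+O(1).\tag{6}$$
The energy $H=as^2/2+U(\kappa)$ satisfies
$$\dot H=\tfrac12\dot as^2+(a\theta/\Gamma_\theta)\dot{\hat\theta}+O(1+s^2).\tag{7}$$

Call $\{|\hat\theta|\le\vartheta_*\}$ the *core*. Choose the constant $\vartheta_*$ so that, outside the core, $\kappa>0$, $|v|\ge F$, and $v$ has the sign of $\hat\theta$. Inside the core, $U$ and $U'$ are bounded, so $|s\dot s|\le C|\dot{\hat\theta}|$. Thus $s^2$ changes by $O(1)$ during a monotone passage of $\hat\theta$ through the core.

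**Step (ii): one swing.** For $j\ge j_0$, with $j_0$ large, let $W_j=[j^{1/\nu},(j+1)^{1/\nu}]$. Denote its level, margin and zone by $E_j,G_j,Z_j$, and put $\omega_j=\omega(W_j)\le12$. Then $G_j\asymp E_j^{1-\nu}$. Suppose that at time $t_j$,
$$\hat\theta=0,\qquad a=1,\qquad|s^2/2-E_{j-1}|\le G_{j-1}.\tag{8}$$
The choice $s(0)=\sqrt{2E_{j_0}}$ gives (8) for $j=j_0+1$ with $t_j=0$. Assume $s(t_j)>0$; the other case only reverses signs.

Put $h_j=E_j^{-\beta}$ and $\rho_j=2E_j/s(t_j)^2-1$, so that $0<\rho_j\le C/j$. Raise $a$ linearly from $1$ to $1+\rho_j$ in time $h_j$. Since $\dot{\hat\theta}\le CE_j^{(p+1)/2}$, this is completed inside the core. Afterwards $H=E_j+O(1)$.

When $s$ first vanishes, lower $a$ linearly to $1$ in time $h_j$. While $|s|\le1$ and $\kappa\le\ell(2E_j)$, Lemma 1(ii) and (6) give $|\dot s|\le E_j^{1+o(1)}$. Since $\beta>1$, we have $|s|\le1$ throughout this second ramp.

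Integrate (7) from the end of the first ramp, treating the middle term by parts. As long as $\kappa\le\ell(2E_j)$,
$$|H-E_j|\le C\sqrt{\ell(2E_j)}\le G_j/2.$$
Consequently $\kappa<\ell(E_j+G_j)$ throughout the swing. In $Z_j$ we have $s^2\le3G_j$. For $0\le\kappa\le\ell(E_j-G_j)$ we have
$$s^2\ge\tfrac12\big(E_j-U^*(\kappa)\big)\ge\tfrac12G_j.\tag{9}$$

The motion is therefore as follows. The state leaves the core and $\kappa$ increases until it enters $Z_j$. There $\dot s\le-cFG_j/\omega_j$, so $s$ changes sign exactly once. Then $\kappa$ leaves $Z_j$ through its left end and decreases until the core is reached. Finally $\hat\theta$ returns to zero at a time $t_{j+1}$, and (8) holds for $j+1$.

**Step (iii): the total cost.** We use $\hat\theta$ as the integration variable in the core, $s$ in the zone, and $\kappa$ in between. In the zone, the increment of $Q$ is at most
$$C\omega_jG_j^{-1}\int_{s^2\le3G_j}(1+s^2)^{1-p/2}ds\le C\omega_jG_j^{-\gamma}.$$
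In the other two regions, $dQ\le C|s|^{1-p}|d\hat\theta|$ and $dQ\le C|s|^{1-p}|d\kappa|$, respectively. By (9),
$$Q(t_{j+1})-Q(t_j)\le C\big(E_j^{-\gamma}+\omega_jG_j^{-\gamma}+\Psi_j\big),$$
where
$$\Psi_j=\int_0^{\ell(E_j-G_j)}\big(E_j-U^*(\kappa)\big)^{-\gamma}d\kappa.\tag{10}$$
In particular, each swing takes finite time.

Put $A(\kappa)=\max\{j_0^{1/\nu},U^*(\kappa)\}$. The series $\sum E_j^{-\gamma}$ converges because $\gamma>\nu$. Also
$$\sum_j\omega_jG_j^{-\gamma}\le C\int_0^\infty A(\kappa)^{-(1-\nu)\gamma}d\kappa.$$
Next, $\Psi_j$ is at most the mean of $\int_0^{\ell(E)}(E-U^*)^{-\gamma}d\kappa$ over $E\in[E_j-G_j,E_j]$. Since $\nu<\gamma<1$, Tonelli's theorem gives
$$\sum_j\Psi_j\le C\int_0^\infty\!\!\int_{A(\kappa)}^\infty E^{\nu-1}\big(E-A(\kappa)\big)^{-\gamma}dE\,d\kappa\le C\int_0^\infty A(\kappa)^{\nu-\gamma}d\kappa.$$
By Lemma 1, $\log U^*(\kappa)\sim\kappa^2$. Hence all three sums tend to zero as $j_0\to\infty$, and $Q<1$ for large $j_0$. It follows that $t_j\uparrow T\le1$ while $|s(t_j)|\to\infty$.

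**Step (iv): the fault.** Set $a=1$ for $t\ge T$. Then $a-1$ is a sum of trapezoids with disjoint supports, heights $\rho_j$ and ramp lengths $h_j$. Thus
$$0\le1-\phi\le C/j_0,\qquad[\phi]_\alpha\le2\sup_j\rho_jh_j^{-\alpha}\le Cj_0^{-1+\alpha\beta/\nu}.$$
Both bounds are below $\epsilon$ for large $j_0$. ∎

### C. Instability Under Smooth Faults Beyond Cubic Growth

In the next construction the loop rests between swings, and the fault changes only during the rests. A small motion of the leader releases one swing, which reverses the sign of $\hat\theta$. The plant nonlinearity then changes the energy by about $\pm2|\hat\theta|/\phi$. Alternating between two values of $\phi$ produces a net gain.

**Theorem 3.** Let $p>3$ and $\epsilon>0$. Take $m=n=1$, $f(x)=|x|^p$, $\theta=1$, $\Delta=\psi=0$ and $k_\kappa=\Gamma_\theta=\Gamma_\varepsilon=1$. Let $g\ne0$, $k_1>0$ and the function $\delta$ be arbitrary. There exist

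- a $C^\infty$ fault with $1-\epsilon\le\phi\le1$ and $|\dot\phi|\le\epsilon$, each of whose derivatives tends to zero;
- a $C^\infty$ leader $x_0$ that tends to zero together with each of its derivatives;
- a continuous disturbance $d(t)\to0$ and an initial controller state,

such that the solution with $\hat x=x_0$ and $x(0)=x_0(0)$ is global and
$$\limsup_{t\to\infty}|x(t)-x_0(t)|=\infty.$$

*Proof.* It suffices to take $\epsilon\le1/5$ and obtain $1\le a=1/\phi\le1+5\epsilon$. Put $F(x)=|x|^p$ and $d=\dot x_0-F(x_0)$. Write $s=x-x_0$, $\Pi=F(x)-F(x_0)$ and $\sigma=s/\sqrt{s^2+\delta^2}$. The closed loop is
$$\begin{aligned}
&\dot s=\theta\Pi-\phi U'(\kappa)v,\qquad v=k_1s+\hat\theta F(x)+\hat\varepsilon\sigma,\\
&\dot{\hat\theta}=sF(x),\qquad\dot{\hat\varepsilon}=s\sigma,\qquad\dot\kappa=sv.
\end{aligned}\tag{11}$$
We start with $\hat\varepsilon=1$ and $\kappa=(\hat\theta^2+1)/2$. Then
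$$\kappa=\hat\theta^2/2+J,\qquad J=\hat\varepsilon^2/2+k_1\int_0^ts^2,$$
and $J$ is nondecreasing. In this proof, let $Q=\int_0^t(|s|+s^2)$, so that $1\le\hat\varepsilon\le1+Q$. Set
$$\gamma=(p-1)/2,\qquad\mu=\min\{\gamma,1+1/p\}\in(1,2),\qquad\nu=(\mu-1)/2.$$

**Step (i): the levels.** Choose $E_{-1}$ large. Given $E_j$, put $R_j=\sqrt{2\ell(E_j)}$. Let $E_{j+1},G_{j+1},Z_{j+1}$ be the level, margin and zone of
$$W_{j+1}=\begin{cases}E_j+2R_j[1+3\epsilon,\,1+4\epsilon],&j\text{ even},\\ E_j-2R_j[1+\epsilon,\,1+2\epsilon],&j\text{ odd}.\end{cases}$$
Below, $o(1)$ refers to $E_{-1}\to\infty$. This limit and the constants $c,C$ are uniform in $j$. By Lemma 1, $R_{j+1}=R_j+o(1)$, $G_j\asymp R_j$ and
$$E_{j+2}-E_j\ge\epsilon R_j.\tag{12}$$
Put $\omega_j=\omega([E_j-9R_j,E_j+9R_j])\le12$.

Stage $j\ge0$ begins at a time $t_j$ at which $x_0=0$, $\kappa\in Z_j$, and
$$(-1)^j\hat\theta<0,\quad s\hat\theta\le0,\quad|s|\le\omega_jR_j^{-2},\quad|U(\kappa)-E_j|\le1,\quad Q\le R_j^{1-\nu}.\tag{13}$$
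For $j=0$, take $t_0=0$, $s=0$, $\kappa=\ell(E_0)$ and $\hat\theta<0$.

Fix $j$ and write $R=R_j$ and $\omega=\omega_j$. On $Z_j\cup Z_{j+1}$, we have $\phi U'\ge K:=cR/\omega$. Reversing the signs of $x,x_0,\hat\theta$ and $\theta$ preserves (11). We may therefore assume that
$$\hat\theta(t_j)=-\Theta<0,\qquad s(t_j)\ge0,\qquad\theta=(-1)^j.$$
We work under the hypothesis $Q-Q(t_j)\le1$, which Step (vi) improves. Then $\hat\varepsilon\le CR^{1-\nu}$ and $J=o(R^2)$, so $\Theta=R(1+o(1))$.

**Step (ii): changing the fault.** Suppose that $x_0=0$, $|s|\le1/R$ and $\kappa\in Z_j\cup Z_{j+1}$. Then $|\hat\theta|\le2R$, and
$$s\dot s\le|s|^{p+1}-\phi U's^2\big(k_1-2R|s|^{p-1}\big)\le-s^2.\tag{14}$$
Define $a_j$ by $2a_j\theta\Theta=E_{j+1}-U(\kappa(t_j))$. Step (i) gives $a_j\in[1,1+5\epsilon]$. Keep the leader at zero and move $a$ to $a_j$ along a fixed smooth step, stretched to duration $j+L$ with $L$ large. For $j=0$, simply start with $a=a_0$.

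The energy $H=as^2/2+U(\kappa)$ satisfies
$$\dot H=\tfrac12\dot as^2+a\theta\dot{\hat\theta}-a\theta sF(x_0).\tag{15}$$
By (14) and (15), $s$ decays exponentially, $H$ and $\hat\theta$ change by $o(1)$, and $\kappa$ stays in $Z_j$. The increment of $Q$ is at most $2\omega/R^2$.

If the leader stayed at zero, $(\hat\theta,\hat\varepsilon)$ would converge to some $(-\Theta_\infty,\varepsilon_\infty)$. Define $X>0$ by
$$\Theta_\infty X^p=(1+\omega/R^2)\,\varepsilon_\infty.$$
Then $X^p\le CR^{-\nu}=o(1)$. For the rest of the stage, $a=a_j$ and $0\le x_0\le X$. Integration of (15) gives
$$H=U(\kappa(t_j))+a_j\theta(\hat\theta+\Theta)+o(1).\tag{16}$$

This identity locates the state. While $\kappa\le\ell(E_j+9R)$, we have $|\hat\theta|\le R+o(1)$ and hence $|H-E_j|\le5R$. Since $U(\kappa)\le H$, this bound on $\kappa$ persists. If $\kappa<\ell(E_j/2)$, it follows that $s^2\ge E_j/3$.

If instead $\kappa\ge\ell(E_j/2)$, then $|\kappa-\kappa(t_j)|\le C$. Also $J-J(t_j)\le CR^{1-\nu}$, so $|\hat\theta|=\Theta+o(1)$. By (16), $|H-E_j|\le2$ when $\hat\theta<0$, and $H=E_{j+1}+o(1)$ when $\hat\theta>0$.

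Put $i=j$ when $\hat\theta\le0$ and $i=j+1$ when $\hat\theta>0$. We conclude that $\kappa<\ell(E_i+G_i)$ and
$$s^2\ge c\big(E_i-U^*(\kappa)\big)\ge cR\qquad\text{whenever }\kappa\le\ell(E_i-G_i).\tag{17}$$
In particular, $|s|\le1$ implies $\kappa\in Z_i$.

**Step (iii): release.** At a late time $\tau$, move the leader from $0$ to $X$ in unit time, along a fixed smooth increasing step. Put $w=|\hat\theta|F(x_0)-\hat\varepsilon$, and let $\tau_1$ be the first time after $\tau$ at which $w=0$.

While $w\le0$ and $|s|\le1$, we have $sv\ge-CRs^2-\hat\varepsilon\delta$. Hence $s\dot s\le A_j(s^2+\delta)$, where $A_j$ is independent of $\tau$. By Gronwall's inequality, $s\to0$ uniformly on $[\tau,\min\{\tau_1,\tau+1\}]$ as $\tau\to\infty$.

For large $\tau$, the definition of $X$ therefore forces $\tau_1<\tau+1$. It also gives
$$|\hat\theta(\tau_1)|X^p\le(1+2\omega/R^2)\,\hat\varepsilon(\tau_1),\tag{18}$$
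and the increment of $Q$ on $[\tau,\tau_1]$ is at most $\omega/R^2$. Moreover $s(\tau_1)>0$, because $\dot s>0$ whenever $s=0$ and $x_0>0$.

From $\tau_1$ until the leader starts to return, $x_0^p\ge\hat\varepsilon(\tau_1)/|\hat\theta(\tau_1)|\ge c/R$. For $s>0$, convexity gives $\Pi\ge\max\{px_0^{p-1}s,s^p\}$. Therefore
$$R\Pi\ge cR^{1/p}(s+s^p).\tag{19}$$

We claim that $w>-R\Pi/4$ while $\kappa$ remains in $Z_j$. This holds at $\tau_1$. As long as it holds,
$$-v\ge|\hat\theta|\Pi+w-k_1s\ge R\Pi/2,\qquad\dot s\ge KR\Pi/4.$$
The leader is nondecreasing, so $\dot w\ge-s(2+\Pi)$. Integrating with respect to $s$ and using (19), we get
$$-w\le\frac CK(s+s^2)=o(R\Pi),$$
which proves the claim.

Thus $s$ grows at least exponentially and $\kappa$ decreases. Since $s$ is bounded in the zone, $\kappa$ leaves $Z_j$ through its left end. The increment of $Q$ during this passage is at most
$$\frac C{KR^{1/p}}\int_0^\infty\frac{s+s^2}{s+s^p}\,ds\le C\omega R^{-1-1/p}.\tag{20}$$
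The integral converges because $p>3$.

**Step (iv): the swing.** Between the zones, (17) gives $s>0$ and $k_1s+\hat\varepsilon\le Cs^2=o(F(x))$. Thus $\dot{\hat\theta}\ge s^{p+1}$. For $|\hat\theta|\ge1$, the derivative $\dot\kappa$ has the sign of $\hat\theta$, and $|\dot\kappa|\ge s^{p+1}/2$.

So $\kappa$ decreases, $\hat\theta$ crosses $[-1,1]$ with $s^2\ge E_j/3$, and $\kappa$ increases until it enters $Z_{j+1}$. Define $\Psi_j$ by (10), using the present levels. The crossing of $[-1,1]$ contributes at most $CE_j^{-\gamma}\le C\Psi_j$ to $Q$. Integrating with respect to $\kappa$ elsewhere, or with respect to $\hat\theta$ throughout, bounds the increment of $Q$ by
$$C\min\{\Psi_j+\Psi_{j+1},\,R^{1-\gamma}\}.\tag{21}$$

In $Z_{j+1}$, while $s>0$, we have $v\ge\hat\theta F(x)$ and $\dot s\le-KRF(x)/4$. Here $F(x)\ge\max\{\Pi,c/R\}$. Hence $s$ reaches zero at a finite time $\tau_2$, and the increment of $Q$ again obeys (20).

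**Step (v): capture.** Starting at $\max\{\tau_2,\tau+1\}$, return the leader to zero in unit time along the reversed step. This is completed by time $\tau_2+2$. After $\tau_2$ we have $s\le0$, since $\dot s\le0$ at $s=0$. Hence $\hat\theta\le\hat\theta(\tau_2)$.

Because $J$ is nondecreasing, $\hat\theta(\tau_2)^2\le\hat\theta(\tau_1)^2+2\omega$. Together with (18), this gives
$$\hat\theta X^p\le(1+\eta)\hat\varepsilon,\qquad\eta=4\omega/R^2.$$

In the band $\eta X\le-s\le2\eta X$, we have $|x|\le(1-\eta)X$, and so $\hat\theta F(x)\le\hat\varepsilon$. There $sv\ge k_1s^2-\hat\varepsilon\delta$, and consequently $s\dot s\le A_j'\delta$ with $A_j'$ independent of $\tau$. Take $\tau$ so large that $A_j'\int_\tau^\infty\delta<(\eta X)^2$. Then the band cannot be crossed, so $|s|\le2\eta X$ until the leader is back at zero.

Now (14) applies. Wait until $|s|\le\omega_{j+1}R_{j+1}^{-2}$, and call this time $t_{j+1}$. The increment of $Q$ in this step is at most $C\omega/R^2$. All conditions in (13) hold for $j+1$, except possibly the bound on $Q$.

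**Step (vi): the total cost.** By (20) and (21), $Q(t_{j+1})-Q(t_j)=o(1)$. This justifies the working hypothesis of Step (i). Furthermore,
$$Q(t_{j+1})\le C\sum_{i\le j+1}\big(\omega_iR_i^{-\mu}+\Psi_i\big).$$

The number $\omega_i$ is the length of an interval on which $R_i\asymp\sqrt{1+\kappa}$ and $|U^*(\kappa)-E_i|\le9R_i$. By (12), each $\kappa$ lies in a bounded number of these intervals.

Next, fix $\kappa$ and consider the levels of one parity whose integrals $\Psi_i$ involve $\kappa$. By (12) and $G_i\asymp R_i$, the $l$-th such level exceeds $U^*(\kappa)$ by at least $cl\sqrt{1+\kappa}$. Since $\gamma>1$, their integrands sum to at most $C(1+\kappa)^{-\gamma/2}$.

Only $\kappa\le CR_{j+1}^2$ occurs in either sum. Hence
$$Q(t_{j+1})\le C\int_0^{CR_{j+1}^2}(1+\kappa)^{-\mu/2}d\kappa\le CR_{j+1}^{1-2\nu}\le R_{j+1}^{1-\nu}.$$
This completes the induction.

Each stage lasts at least one time unit, so the solution is global. In stage $j$, $s^2$ reaches $E_j/3$, which tends to infinity by (12). The leader's amplitudes $X$ tend to zero and the fault ramps lengthen. This gives the stated properties of $x_0$, $d$ and $\phi$. ∎

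**Remark 3.** The proof of [1, Theorem 2] bounds $\int\phi N(\kappa)\dot\kappa\,dt$ by appeal to the constant-coefficient argument of [3]. Theorems 2 and 3 show that this step fails in general. They are worst-case statements, with faults fitted to the trajectory and very large swings. They do not apply to designs with monotone $\kappa$, such as [6].

## IV. Application to Task-Space Cooperative Tracking

### A. Manipulator Model

Each nonredundant manipulator satisfies
$$M(q)\ddot q+\mathcal C(q,\dot q)\dot q+\mathcal G(q)=g\phi(t)\tau+\mathcal D,\qquad \dot x=\mathcal J(q,\varrho)\dot q=Y_k(q,\dot q)\varrho.$$
The vector $\varrho$ contains the unknown kinematic parameters. The term $\mathcal D$ is continuous and bounded.

We assume the usual properties of revolute arms. The matrix $M$ is symmetric and positive definite, $M$ and $M^{-1}$ are bounded, and $\dot M-2\mathcal C$ is skew symmetric. The Jacobian is linear in $\varrho$, with coefficients that are bounded together with their first derivatives. Finally,
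$$M\ddot q_r+\mathcal C\dot q_r+\mathcal G=Y\theta,\qquad|Y|\le C(1+|\dot q||\dot q_r|+|\ddot q_r|).$$

### B. Task-Space Tracking

Suppose that the estimator has recovered the reference $x_d$, and that $x_d,\dot x_d,\ddot x_d$ are bounded. Put $e=x-x_d$ and $\hat{\mathcal J}=\mathcal J(q,\hat\varrho)$. With positive gains, the controller of [1, Section IV] is
$$\begin{aligned}
&\dot y=\dot e+\alpha_xe,\qquad\dot q_r=\hat{\mathcal J}^{-1}(\dot x_d-\alpha_xe-\alpha_ry),\qquad s=\dot q-\dot q_r,\\
&\tau=N(\kappa)u,\qquad u=Y\hat\theta-\hat{\mathcal J}^TK_s\hat{\mathcal J}s-\Sigma\hat\varepsilon,\qquad\dot\kappa=-k_\kappa s^Tu,\\
&\dot{\hat\theta}=-\Gamma_\theta Y^Ts,\qquad\dot{\hat\varepsilon}=\Gamma_\varepsilon\Sigma s,\qquad\dot{\hat\varrho}=\Lambda Y_k^T(\dot y+\alpha_ry-\hat{\mathcal J}s).
\end{aligned}\tag{22}$$

**Theorem 4.** Let $\phi$ satisfy Assumption 2 and $[\phi]_\alpha<\infty$ for some $\alpha\in(1/3,1]$. Every maximal solution under (22) along which $\hat{\mathcal J}^{-1}$ is bounded is global, has bounded torque, and satisfies $e\to0$ and $\dot e\to0$. If $\hat\varrho(0)=\varrho$, any $\alpha\in(0,1]$ suffices.

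*Proof.* **Step (i): a priori bounds.** Put $\tilde\varrho=\hat\varrho-\varrho$. From (22),
$$\dot y+\alpha_ry=\hat{\mathcal J}s-Y_k\tilde\varrho,\qquad\dot{\tilde\varrho}=-\Lambda Y_k^TY_k\tilde\varrho.\tag{23}$$
Thus $\tilde\varrho$ is bounded and $Y_k\tilde\varrho\in L^2$.

Identity (3) holds with $v_0=\hat{\mathcal J}^TK_s\hat{\mathcal J}s$. As in Theorem 1, $\kappa$ is bounded below, (4a) holds, and $|\hat\theta|^2+|\hat\varepsilon|^2\le C\bar\kappa$. The stable filters for $y$ and $e$ then give $|y|+|e|+|\dot q_r|\le C\sqrt{\bar\kappa}$.

**Step (ii): boundedness.** We have $|\dot{\hat{\mathcal J}}|\le C(|\dot q|+|\dot q|^2)$, where the quadratic term comes only from $\dot{\hat\varrho}$. Differentiating $\dot q_r$ gives
$$|Y|\le\bar\kappa^C(1+|s|^p),$$
with $p=2$ in general and $p=1$ if $\tilde\varrho(0)=0$. This proves (4b).

For $V=s^TMs/2$, skew symmetry yields
$$\dot V=-g\phi N(\kappa)\dot\kappa/k_\kappa+s^T(\mathcal D-Y\theta).$$
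Since $\bar\kappa^C|s|^3\le\bar\kappa^{2C}|s|^2+|s|^4$, (4c) holds with $-g$ in place of $g$ in $U$. Lemma 2 bounds $s$ and $\kappa$. Hence $\dot q$, $\ddot q$, $\dot s$ and $\tau$ are bounded, and the solution is global.

**Step (iii): convergence.** Both $s$ and $Y_k\tilde\varrho$ belong to $L^2$ and have bounded derivatives, so both tend to zero. By (23), $y\to0$ and $\dot y\to0$. Then $e\to0$ and $\dot e\to0$. ∎

## V. Conclusion

We determined how the fault tolerance of the controller in [1] depends on the growth of its regressor. Under Assumptions 1–3 and up to cubic growth, the critical Hölder exponent is $(p-1)/(p+1)$. Beyond cubic growth, even small and slowly varying smooth faults can destabilize a first-order agent. Two questions remain open: what happens at the critical exponent itself, and whether the sufficient exponent $1/3$ is sharp for manipulators.
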